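# Iterated Weak Submodularity: Approximation Threshold $2^{-\Theta(\ell^2)}$ at Level $\ell$, Given a Witness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weak submodularity is an inequality between a set function $f$ and the cardinality function. If it holds with another function $g$ in place of cardinality, and $g$ is positive wherever $f$ is, we call $g$ a *witness* for $f$. Iterating this relation from the constant function gives a strict hierarchy of nonnegative monotone functions. Level 1 consists of the monotone submodular functions, and level 2 contains the monotone weakly submodular ones.

For every fixed $\ell\ge1$, we give a polynomial-time $\frac18 4^{-(\ell+1)^2}$-approximation for maximizing a level-$\ell$ function over a matroid. It uses value oracles for $f$ and for one witness $g$ of level $\ell-1$, and performs local search on the product $fg$. The exponent has the right order: polynomially many queries cannot beat $(1-1/e)^{\ell(\ell+1)/2}$ by a constant. Without an oracle for a witness, they achieve only a ratio of $O(n^{-1/4})$ on $n$ elements, already at level 2.

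## 1 Introduction

Set function maximization becomes tractable when the objective satisfies a suitable inequality. Submodularity is the standard one. [BLY14] weighted its four terms with cardinalities and obtained the *weakly submodular* functions, which include the sum of pairwise distances in a metric space. Small changes to such an objective already lead out of this class.

Suppose a shop selects products for its front page and measures their diversity by the sum of pairwise distances. If it weights each pair by the popularity of its two products, weak submodularity can fail. The inequality survives, however, with total popularity in place of cardinality. If the shop also multiplies diversity by a submodular relevance score, the inequality holds with popularity times relevance in place of cardinality. This new weight need not be submodular, but it satisfies the same inequality with respect to relevance.

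The general inequality was named *$g$-submodularity* in [Hau15, Remark 3.13], where no algorithmic result for it is given. It is symmetric in $f$ and $g$, and so defines a graph on set functions. We ask:

> Does tractability travel along the edges of this graph, and how does the best approximation ratio depend on the distance from the constant function?

We consider nonnegative monotone functions and require each witness to be positive wherever its successor is. For every fixed distance $\ell\geq 1$, the best ratio achievable with polynomially many queries under a matroid constraint is then $2^{-\Theta(\ell^2)}$, provided that the last witness on the path can be evaluated (Theorems 4.1 and 4.3). The earlier witnesses only have to exist. If no witness can be evaluated, there is no constant ratio for any $\ell\ge2$ (Theorem 4.4).

Section 2 fixes notation. Section 3 introduces the hierarchy, locates known classes in it and proves the structural bound behind the exponent $\ell^2$. Section 4 contains the algorithm and both hardness results. Two elementary inequalities are postponed to Appendix A.

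## 2 Preliminaries

Throughout, $V$ is a set of $n$ elements, and all set functions map $\mathcal P(V)$ to the nonnegative reals. We write $S+e$ and $S-e$ for adding and removing an element, $\Delta^ef(S):=f(S+e)-f(S)$, and $x_+:=\max\{x,0\}$. Weights $w$ on $V$ are extended to sets by summation, and $h^0$ is the constant function $1$. Functions are accessed by value oracles and matroids by independence oracles. Arithmetic on function values has unit cost.

**2.1 Definition ($g$-Submodular, [Hau15, Remark 3.13])** *$f$ is $g$-submodular if for all $A,B\subseteq V$*

$$g(A)f(B)+g(B)f(A)\ \ge\ g(A\cap B)f(A\cup B)+g(A\cup B)f(A\cap B).\tag{1}$$

For $g=1$ this is submodularity. For $g=|\cdot|$ and $f(\varnothing)=0$ it is weak submodularity, later renamed *proportional submodularity*.

**2.2 Definition (Diminishing $g$-Relative Gains, [Hau15, Definition 4.1])** *For monotone $g$, a function $f$ has diminishing $g$-relative gains if $\Delta^ef(D)/g(D)\le\Delta^ef(C)/g(C)$ whenever $C\subseteq D\subseteq V-e$ and $g(C)>0$.*

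We use two published results.

**2.3 Lemma ([Bru69])** *For bases $S,O$ of a matroid there is a bijection $\pi\colon O\setminus S\to S\setminus O$ such that $S-\pi(o)+o$ is a base for every $o\in O\setminus S$.*

**2.4 Theorem ([NW78; Von13])** *For no constant $\varepsilon>0$ does a randomized algorithm with polynomially many value queries maximize monotone submodular functions under a cardinality constraint with expected ratio $1-1/e+\varepsilon$.*

## 3 The Witness Hierarchy

Earlier guarantees for monotone $g$-submodular functions concern two choices of $g$. For $g=1$, the ratio $1-1/e$ is achievable over any matroid [Cal+11]. For $g=|\cdot|$ and a cardinality constraint, Greedy has asymptotic ratio at least $1/5.95$ [BLY14; Hau15], and [SY20] obtain $0.197$. Over a matroid, local search has asymptotic ratio at least $1/10.22$ [BLY14]. For these two choices, the known constants are much better than those of our general theorem.

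Other relaxations include the $\gamma$-meta-submodular functions of [GSS20] and the functions of positive submodularity ratio [DK11]. Neither contains our second level for any fixed value of its parameter (Remark 3.4).

### 3.1 Definition and Examples

Every function is $0$-submodular, so a witness must be kept from vanishing.

**3.1 Definition (Witness Hierarchy)** *$g$ is a witness for $f$ if $f$ is $g$-submodular and $g(S)>0$ whenever $f(S)>0$. Let $\mathcal W(0):=\{1\}$. For $\ell\ge1$, let $\mathcal W(\ell)$ be the class of monotone functions that have a witness in $\mathcal W(\ell-1)$.*

Thus $\mathcal W(1)$ is the class of monotone submodular functions. It contains $1$, so $\mathcal W(\ell)\subseteq\mathcal W(\ell+1)$ by induction.

**3.2 Proposition**

1. *If $g\in\mathcal W(1)$ and $f$ is monotone with diminishing $g$-relative gains, then $f$ is $g$-submodular. This applies to every $f\in\mathcal W(1)$.*
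2. *Monotone weakly submodular functions lie in $\mathcal W(2)$. So does*
$$S\mapsto h(S)+\sum_{\{a,b\}\subseteq S}v(a)v(b)\,d(a,b)$$
*for a metric $d$, positive weights $v$ and $h\in\mathcal W(1)$ with $h(\varnothing)=0$. A witness is $S\mapsto v(S)$.*
3. *If $q\in\mathcal W(1)$ and $f\in\mathcal W(\ell)$, then $qf\in\mathcal W(\ell+1)$. If $g$ is a witness for $f$, then $qg$ is a witness for $qf$.*
4. *If $h\in\mathcal W(1)$ and $0<r\le\ell(\ell+1)/2$, then $h^r\in\mathcal W(\ell)$, and all witnesses down to level $0$ can be chosen as powers of $h$.*

**Proof:** Put $I:=A\cap B$ and $U:=A\cup B$.

1. If $g(I)=0$, then (1) follows from $g(U)\le g(A)+g(B)$ and the monotonicity of $f$. Otherwise let $Y\subseteq B\setminus A$ and $e\in(B\setminus A)\setminus Y$. By Definition 2.2 and by Lemma A.1, applied to $A$ and $I\cup Y$,
$$\Delta^ef(A\cup Y)\le\frac{g(A\cup Y)}{g(I\cup Y)}\,\Delta^ef(I\cup Y)\le\frac{g(A)}{g(I)}\,\Delta^ef(I\cup Y).$$
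Adding the elements of $B\setminus A$ one at a time gives
$$g(I)\,(f(U)-f(A))\le g(A)\,(f(B)-f(I)).$$
Submodularity of $g$ and monotonicity give
$$f(I)\,(g(U)-g(A))\le f(A)\,(g(B)-g(I)).$$
The sum of these two inequalities is (1).

2. The first claim holds with witness $|\cdot|$. For the second, (1) is linear in $f$, and $h$ is covered by part 1. For the remaining sum, scaling and continuity allow us to assume integral weights. Replace each point $a$ by $v(a)$ copies at mutual distance zero. The sum of distances is weakly submodular [BLY14, Proposition 3.4], and by continuity this includes pseudometrics. On unions of full sets of copies, that statement is (1) with $g=v$.

3. Multiply (1) by the inequality $q(A)q(B)\ge q(I)q(U)$ of Lemma A.1. This proves the second claim, and the first follows by induction on $\ell$.

4. Write $r=\tau\ell(\ell+1)/2$ with $0<\tau\le1$, and put $r_i:=\tau i(i+1)/2$. Then
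$$(r_i-r_{i-1})^2=\tau^2i^2\le\tau i^2=r_i+r_{i-1}.$$
By Lemma A.2, $h^{r_{i-1}}$ is a witness for $h^{r_i}$. ∎

For $\ell=2$ and $h=|\cdot|$, part 4 recovers the weak submodularity of $|\cdot|^3$ from [BLY14].

**3.3 Lemma** *If $f\in\mathcal W(\ell)$ and $f(U)>0$, then $f(C)>0$ for some $C\subseteq U$ with $|C|\le\ell$.*

**Proof:** The case $\ell=0$ is clear. Let $g\in\mathcal W(\ell-1)$ be a witness, and assume that $U$ is inclusion-minimal with $f(U)>0$. By induction, $g(D)>0$ for some $D\subseteq U$ with $|D|\le\ell-1$. If $|U|>\ell$, split $U\setminus D$ into nonempty sets $X,Y$. Then (1) for $U\setminus X$ and $U\setminus Y$ gives $0\ge g(D)f(U)>0$, a contradiction. ∎

The hierarchy is therefore strict. The indicator of containing $\ell\geq1$ given elements lies in $\mathcal W(\ell)$ by Proposition 3.2(3), and not in $\mathcal W(\ell-1)$ by Lemma 3.3.

**3.4 Remark (Other Hierarchies)** In Proposition 3.2(2), take $h=0$ and three points $a,b,c$ at mutual distance $1$, with weights $N,N,1$. The submodularity ratio is $0$, since singletons have value $0$. At the set $\{c\}$, the second difference in $a,b$ is $N^2$ and both marginal gains are $N$. Hence the function is not $\gamma$-meta-submodular for $\gamma<N/2$.

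[Hau15, Remark 3.13] suggests building a hierarchy by multiplying $g$ with modular functions. The resulting classes are not nested. The function $\min\{|\cdot|,1\}$ is weakly submodular, but violates (1) for $g=|\cdot|^2$ on two 2-sets with one common element. In Proposition 3.2(3), both $f$ and $g$ are multiplied.

### 3.2 Bounded Losses

For a monotone submodular function, the relative losses caused by deleting single elements from a set add up to at most $1$. We prove a bound of $O(\ell^2)$ at level $\ell$. The first lemma shows that a set can be thinned out without losing much value. The second shows that individual losses compound.

**3.5 Lemma (Shrinking)** *Let $f\in\mathcal W(\ell)$, $w\colon V\to[0,1]$ and $\rho>0$. Every $U\subseteq V$ has a subset $C$ with*

$$w(C)\le\ell(2\rho+1)\qquad\text{and}\qquad f(U)\le2^{\ell w(U\setminus C)/\rho}f(C).$$

**Proof:** We use induction on $\ell$, and for fixed $\ell$ on $|U|$. If $\ell=0$ or $f(U)=0$, take $C=\varnothing$. If $w(U)\le\ell(2\rho+1)$, take $C=U$. In the remaining case it suffices to find a nonempty $X\subseteq U$ with
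$$f(U)\le2^{\ell w(X)/\rho}f(U\setminus X),\tag{2}$$
because the induction hypothesis then applies to $U\setminus X$.

Let $g\in\mathcal W(\ell-1)$ be a witness and put $b:=(\ell-1)/\rho$. Choose $D\subseteq U$ maximizing $2^{-bw(D)}g(D)$. The maximum is positive, as $g(U)>0$. The induction hypothesis for $g$, applied to $D$, yields a subset that is again a maximizer. So we may assume $w(D)\le(\ell-1)(2\rho+1)$, and then $w(U\setminus D)>2\rho+1$.

As no weight exceeds $1$, we can split $U\setminus D$ into sets $X,Y$ with $w(X),w(Y)\ge\rho$. Inequality (1) for $U\setminus X=D\cup Y$ and $U\setminus Y=D\cup X$, together with the choice of $D$, gives
$$\begin{aligned}g(D)f(U)&\le g(D\cup X)f(U\setminus X)+g(D\cup Y)f(U\setminus Y)\\&\le g(D)\left(2^{bw(X)}f(U\setminus X)+2^{bw(Y)}f(U\setminus Y)\right).\end{aligned}$$
One of the two terms in parentheses, say the first, is at least $f(U)/2$. Since $2\le2^{w(X)/\rho}$, this proves (2). ∎

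**3.6 Lemma (Merging)** *Let $f$ be $g$-submodular with $f(S),g(S)>0$, and let $X$ be contained in $S$ or disjoint from $S$. For $Y\subseteq X$ put*

$$\alpha_Y:=\frac{f(S\triangle Y)}{f(S)},\qquad\beta_Y:=\frac{g(S\triangle Y)}{g(S)}.$$

*Then*

$$\alpha_X+\beta_X\le4\prod_{x\in X}\frac{\alpha_{\{x\}}+\beta_{\{x\}}}2.$$

**Proof:** The case $X=\varnothing$ is clear. Put $\sigma:=(\alpha+\beta)/2$ and $\delta:=(\alpha-\beta)/2$. For disjoint $Y,Z\subseteq X$, the intersection and the union of $S\triangle Y$ and $S\triangle Z$ are, in some order, $S$ and $S\triangle(Y\cup Z)$. Thus (1) reads $\alpha_{Y\cup Z}+\beta_{Y\cup Z}\le\alpha_Y\beta_Z+\alpha_Z\beta_Y$, that is,
$$\sigma_{Y\cup Z}\le\sigma_Y\sigma_Z-\delta_Y\delta_Z.\tag{3}$$

Start with the partition of $X$ into singletons. As long as there are at least three blocks, some two of them satisfy $\delta_Y\delta_Z\ge0$. Merge these two. By (3), the product of $\sigma$ over all blocks does not increase. Merging the last two blocks increases it by a factor of at most $2$, because $|\delta|\le\sigma$. Hence $\sigma_X\le2\prod_{x\in X}\sigma_{\{x\}}$. ∎

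For $f$ with witness $g$, a set $S$ with $f(S)>0$ and $Z\subseteq S$, define the *loss*

$$L_S(Z):=1-\frac12\left(\frac{f(S\setminus Z)}{f(S)}+\frac{g(S\setminus Z)}{g(S)}\right).$$

For monotone $f$ and $g$ it lies in $[0,1]$.

**3.7 Theorem** *Let $\ell\ge1$, let $f\in\mathcal W(\ell)$ have the witness $g\in\mathcal W(\ell-1)$, and let $f(S)>0$. For pairwise disjoint $Z_1,\dots,Z_m\subseteq S$,*

$$\sum_{j=1}^mL_S(Z_j)\le E_\ell:=\ell^2\ln4+\ell-1.$$

**Proof:** The map $J\mapsto S\setminus\bigcup_{j\notin J}Z_j$ on subsets of $\{1,\dots,m\}$ preserves unions and intersections. Composing all functions with it preserves levels and witnesses. We may therefore assume that $S=V$ and that the $Z_j$ are its singletons.

Put $w(s):=L_S(\{s\})$. Apply Lemma 3.5 to $g$ with $\rho=\ell\ln2$. We obtain $C\subseteq S$ such that, with $X:=S\setminus C$,
$$w(C)\le(\ell-1)(\ell\ln4+1),\qquad\frac{g(C)}{g(S)}\ge e^{-(1-1/\ell)w(X)}.$$
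On the other hand, Lemma 3.6 gives
$$\frac{g(C)}{g(S)}\le4\prod_{s\in X}(1-w(s))\le4e^{-w(X)}.$$
Hence $w(X)\le\ell\ln4$. Adding the bound on $w(C)$ proves the claim. ∎

**3.8 Remark** The order $\ell^2$ is correct. For $f=|\cdot|^r$, the singleton losses at $V$ add up to at least $\frac n2(1-(1-1/n)^r)$, which tends to $r/2$. So $|\cdot|^r$ lies in $\mathcal W(\ell)$ on all ground sets if $0<r\le\ell(\ell+1)/2$, and only if $r\le2E_\ell$.

The triangular numbers have a classical counterpart, which we do not use. The one-variable infinitesimal form of (1) is $f''g-2f'g'+fg''\le0$. Consecutive Adler–Moser polynomials [AM78] satisfy it with equality, and their degrees are the triangular numbers.

## 4 Maximization

### 4.1 Local Search on the Product

The analysis of single swaps through Lemma 2.3 is standard, see [FNW78; BLY14]. Guiding the search by a function other than the objective is known as non-oblivious local search [FW14], and enumerating a small part of the optimum is familiar from [Svi04]. Here the guiding function is $fg$. We write $E:=E_\ell$ and $M:=8\ell E$.

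**Algorithm 1: Product Local Search**

*Input:* $\ell$, a function $f\in\mathcal W(\ell)$, a witness $g\in\mathcal W(\ell-1)$ for $f$, and a matroid on $V$.

1. For each independent $K$ with $|K|\le4EM+\ell$ and $f(K)>0$:
   - (a) Among the independent sets $K'\supseteq K$ with $|K'\setminus K|\le4E$, choose one maximizing $fg$. Extend it to a base $S$.
   - (b) While some base $S'=S-s+e$ with $s\notin K$ satisfies $(fg)(S')>(1+\frac2n)(fg)(S)$, replace $S$ by $S'$.
   - (c) Record $S$.
2. Return a recorded base maximizing $f$, or any base if none was recorded.

**4.1 Theorem** *For $\ell\ge1$, Algorithm 1 runs in time $n^{O(\ell^5)}$ and returns a base whose value is at least $\frac184^{-(\ell+1)^2}$ times the maximum of $f$ over all independent sets.*

**Proof:** *Running time.* There are $n^{O(\ell^5)}$ choices of $K$, and step (a) takes time $n^{O(\ell^2)}$. It remains to count the swaps.

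Let $B\supseteq K$ be independent with $j:=|B\setminus K|>4E$. By Theorem 3.7, some $s\in B\setminus K$ has $L_B(\{s\})\le E/j<1/4$. Using $(1-x)(1-y)\ge1-x-y$, we get
$$(fg)(B-s)\ge(1-2E/j)\,(fg)(B)\ge e^{-4E/j}(fg)(B).$$
Starting from any base containing $K$ and repeating this deletion, we reach a candidate for $K'$. The total loss is a factor of at most $\exp(4E\sum_{j\le n}1/j)\le(en)^{4E}$. Hence step (b) performs $O(En\log(en))$ swaps.

*Choice of $K$.* Let $O$ be an optimal base. We may assume $f(O)>0$. Call $Z\subseteq O$ *critical* if $|Z|\le M$ and $f(O\setminus Z)<f(O)/2$. A critical set has $L_O(Z)>1/4$. By Theorem 3.7, a maximal family of pairwise disjoint critical sets has fewer than $4E$ members.

Let $K$ be the union of such a family and of a subset of $O$ of positive value and size at most $\ell$, which exists by Lemma 3.3. The algorithm considers this $K$, and every critical set meets it. Let $S$ be the base recorded for $K$. After scaling we may assume $f(S)=g(S)=1$.

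*Discarding large losses.* Take $\pi$ from Lemma 2.3 and put
$$Z:=\{o\in O\setminus S: L_S(\{\pi(o)\})>1/(8\ell)\},\qquad X:=(O\setminus S)\setminus Z.$$
Theorem 3.7 gives $|Z|\le M$. Moreover $Z$ is disjoint from $K\subseteq S$, so it is not critical. Therefore
$$f(S\cup X)\ge f(O\setminus Z)\ge f(O)/2.\tag{4}$$

*A single swap.* Fix $o\in X$ and let $s:=\pi(o)$. Then $s\notin K$, because $K\subseteq O$. Put
$$\lambda:=1-f(S-s),\quad\mu:=1-g(S-s),\quad\xi:=\Delta^of(S-s),\quad\zeta:=\Delta^og(S-s),$$
and $L:=L_S(\{s\})=(\lambda+\mu)/2\le1/(8\ell)$. As step (b) has terminated,
$$(1-\lambda+\xi)(1-\mu+\zeta)\le1+\tfrac2n.$$
Expanding, and using $\lambda,\mu\le2L$ and $\xi,\zeta\ge0$, we obtain
$$(1-2L)(\xi+\zeta)\le2L+\tfrac2n.$$
Inequality (1) for $S$ and $S-s+o$ rearranges to
$$(1-\mu)\,\Delta^of(S)+(1-\lambda)\,\Delta^og(S)\le\xi+\zeta.$$
Since $(1-2L)^2\ge1-\frac1{2\ell}\ge\frac\ell{\ell+1}$, the last two inequalities imply
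$$\frac{\Delta^of(S)+\Delta^og(S)}2\le\frac{L+1/n}{(1-2L)^2}\le\left(1+\frac1\ell\right)\left(L_S(\{\pi(o)\})+\frac1n\right).\tag{5}$$

*Summation.* The map $\pi$ is injective. By Theorem 3.7, the sum of (5) over $o\in X$ is at most
$$\left(1+\tfrac1\ell\right)(E+1)=\ell(\ell+1)\ln4+\ell+1\le(\ell+1)^2\ln4.$$
Lemma 3.6, now applied to a set disjoint from $S$, yields
$$f(S\cup X)\le4\prod_{o\in X}\left(1+\frac{\Delta^of(S)+\Delta^og(S)}2\right)\le4\cdot4^{(\ell+1)^2}.$$
Together with (4) and $f(S)=1$, this proves the theorem. ∎

**4.2 Corollary** *Under any matroid constraint, each of the following has a polynomial-time constant-factor approximation.*

1. *The weighted objectives of Proposition 3.2(2), given the weights.*
2. *Monotone $f$ with diminishing $g$-relative gains, where $g$ is monotone submodular, positive wherever $f$ is, and given by an oracle.*
3. *The product of a monotone weakly submodular function and a fixed number of monotone submodular functions, given oracles for the factors.*
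4. *Monotone $|\cdot|^p$-submodular $f$ with $f(\varnothing)=0$, for fixed $p>0$. The ratio is $2^{-O(p+1)}$.*

**Proof:** Combine Proposition 3.2 with Theorem 4.1. For the last item, note that $|\cdot|^p\in\mathcal W(\lceil\sqrt{2p}\,\rceil)$. ∎

For the class in item 2, [Hau15, Theorem 4.3] analyzes Greedy under a cardinality constraint, assuming that the marginal gains of $g$ are bounded by a constant multiple of $g(A)/|A|$. For item 3 with one submodular factor, [SY20] obtain the ratio $0.046$ under a cardinality constraint.

### 4.2 Hardness

The exponent in Theorem 4.1 has the right order, even if the whole chain of witnesses is available.

**4.3 Theorem** *Fix $\ell\ge1$ and $\varepsilon>0$, and let $T:=\ell(\ell+1)/2$. No randomized algorithm with polynomially many value queries to $f\in\mathcal W(\ell)$ and to a chain of witnesses down to level $0$ has expected ratio $(1-1/e)^T+\varepsilon$ under a cardinality constraint.*

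**Proof:** Suppose there is one, and let $h$ be monotone submodular. Run the algorithm on $f=h^T$. By Proposition 3.2(4), every query can be answered with one query to $h$.

The achieved ratio never exceeds $1$. So with probability at least $\varepsilon/2$ it is at least $(1-1/e)^T+\varepsilon/2$. In this event the output has ratio at least $1-1/e+\varepsilon'$ for $h$, where $\varepsilon'>0$ depends only on $\ell$ and $\varepsilon$. The best of a sufficiently large constant number of runs contradicts Theorem 2.4. ∎

Next we show that access to a witness is needed. The proof hides a random set behind a function of the cardinality, as in [SF11].

**4.4 Theorem** *Let $t\ge2$ be an integer, $n=3t^4$ and $k=t^2$. For every randomized algorithm that makes at most $Q$ value queries to $f$ and outputs a set of size at most $k$, there is $f\in\mathcal W(2)$ on which its expected ratio is at most*

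$$\frac2t+(Q+1)2^{-t}.$$

*Moreover, $f$ has diminishing $g$-relative gains for a function of the form $g(S)=1+|S\cap O|$. In particular, polynomially many queries give ratio $O(n^{-1/4})$.*

**Proof:** Put $\Gamma:=t^3/2$. For a $k$-set $O$ define
$$g(S):=1+|S\cap O|,\qquad\varphi(S):=|S|+\frac{(g(S)-t)_+^2}{2t},\qquad f_O:=\min\{\varphi,\Gamma\}.$$
All three functions are monotone.

Let $e\notin S$ and $z:=g(S)$. Then $\Delta^e\varphi(S)=1$ if $e\notin O$ or $z\le t-1$, and $\Delta^e\varphi(S)=(z+\frac12)/t$ otherwise. For each $e$, the quotient $\Delta^e\varphi(S)/z$ is nonincreasing in $z$. At the junction of the two cases this is the inequality $1/(t-1)\ge(t+\frac12)/t^2$. Since
$$\Delta^ef_O(S)=\min\{\Delta^e\varphi(S),\,(\Gamma-\varphi(S))_+\},$$
the function $f_O$ also has diminishing $g$-relative gains. As $g$ is positive, monotone and submodular, $f_O\in\mathcal W(2)$ by Proposition 3.2(1).

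We have $\varphi(O)\ge t^2+(t^2-t)^2/(2t)\ge\Gamma$, so the optimum is $\Gamma$. Let $f_*(S):=\min\{|S|,\Gamma\}$. The values $f_O(S)$ and $f_*(S)$ can differ only if $|S|<\Gamma$ and $|S\cap O|\ge t$. For fixed $S$ with $|S|<\Gamma$ and uniformly random $O$, this has probability at most
$$\binom{|S|}t\left(\frac kn\right)^t\le\left(\frac{e\Gamma k}{tn}\right)^t=\left(\frac e6\right)^t\le2^{-t}.$$

Fix the algorithm's random choices and run it on $f_*$. Except with probability $(Q+1)2^{-t}$, the functions $f_O$ and $f_*$ agree on all its queries and on its output. In that case it returns the same set on $f_O$, of value at most $k=2\Gamma/t$. Averaging over $O$ and the random choices proves the claim. ∎

Thus no algorithm that makes polynomially many queries to $f$ alone, Greedy included, has a constant ratio on the class in Corollary 4.2(2). In particular, the assumption on $g$ in [Hau15, Theorem 4.3] cannot be replaced by monotonicity and submodularity.

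**4.5 Remark (Open Problems)** The base of the exponential is not determined: with a witness, the optimal ratio lies between $4^{-\ell^2-O(\ell)}$ and $(1-1/e)^{\ell(\ell+1)/2}$. We also do not know whether a ratio of $2^{-O(\ell^2)}$ is achievable in time $c(\ell)\,n^{O(1)}$.

## A Mathematical Tools

Let $h$ be monotone submodular and $A,B\subseteq V$. Write $a,b,c,u$ for the values of $h$ on $A$, $B$, $A\cap B$ and $A\cup B$. Then $0\le c\le\min\{a,b\}$ and $u\le a+b-c$.

**A.1 Lemma** $h(A)h(B)\ge h(A\cap B)h(A\cup B)$.

**Proof:** $ab-cu\ge ab-c(a+b-c)=(a-c)(b-c)\ge0$. ∎

**A.2 Lemma** *If $0\le p<r$ and $(r-p)^2\le r+p$, then $h^p$ is a witness for $h^r$.*

**Proof:** The positivity condition is clear. Let $m:=(a+b)/2$. If $m=0$, both sides of (1) vanish. Otherwise define, for $0\le x\le m$,
$$\Phi(x):=(m-x)^p(m+x)^r+(m+x)^p(m-x)^r.$$
The left side of (1) equals $\Phi(|a-b|/2)$. The right side is at most $\Phi(m-c)$, since $u\le2m-c$. As $|a-b|/2\le m-c$, it suffices to show that the continuous function $\Phi$ is nonincreasing.

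Put $\delta:=r-p$ and $x=m\tanh\theta$ with $\theta\ge0$. Then
$$\Phi=2m^{p+r}\,\frac{\cosh(\delta\theta)}{(\cosh\theta)^{p+r}},\qquad\frac{\mathrm d}{\mathrm d\theta}\ln\Phi=\delta\tanh(\delta\theta)-(p+r)\tanh\theta.$$
The function $\tanh$ is increasing and concave on $[0,\infty)$ and vanishes at $0$, so $\tanh(\delta\theta)\le\max\{1,\delta\}\tanh\theta$. Both $\delta$ and $\delta^2$ are at most $p+r$. Hence the derivative is nonpositive. ∎
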